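# RANK-TRACKING PROBABILITIES WITH ARBITRARY MARGINS AND A BOUNDED NUMBER OF SUBJECTS PER DESIGN TIME POINT

Claude

*Autonomous unpublished manuscript*

**Abstract:** Existing estimators of rank-tracking probabilities (RTPs) require the marginal distributions to be estimable. We study a randomly allocated longitudinal design in which they are not. Each of $K$ design time points has its own arbitrary continuous margin and is visited by a fixed number $r$ of subjects. If the population rank is Hölder continuous in mean over time, then quantile-based RTPs at two or more time points can still be estimated without a copula model. For $r\ge3$, the error is of order at most $(\log\log K)^2/\log K$. For a sufficiently large Hölder constant, no estimator improves on the order $1/\log K$. A slower rate is attained for $r=2$. We then allow measurement error. Under a continuity condition and a spanning condition, $r=4$ identifies the two-time RTPs among all copulas, and $r=3$ identifies them among complete copulas, whereas $r=2$ is not enough. The spanning condition holds for positively dependent Frank, Clayton, Gumbel and Gaussian copulas, and for nondiscrete, stochastically continuous latent processes observed with Gaussian errors.

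**Key words and phrases:** Dynamic copula, incidental parameters, longitudinal study, minimax rate, rank-tracking probability, total positivity.

## 1. Introduction

Many longitudinal studies ask whether subjects who rank high on a risk factor at one age still rank high later. Wu and Tian (2013) measured this by the rank-tracking probability (RTP), which they estimated by kernel smoothing. Zhang, Wu and Wu (2024) noted that two design time points may share very few subjects. They combined a parametric copula with a separate empirical margin at each design time point, following Genest, Ghoudi and Rivest (1995). Their raw estimators are consistent when the overlaps grow and the copula family is correct. They left more flexible dependence models, and RTPs at three or more time points, for future work.

The appeal of a copula is that it does not depend on the measurement scale, which may change with age, clinic or device. Yet the available methods begin by estimating that scale. They need either many subjects at each design time point or margins that vary smoothly, as in Gijbels, Omelka and Veraverbeke (2015) and Portier and Segers (2018). We ask what can be learned about tracking when neither holds. Each design time point then contributes an unknown function and a bounded number of observations, which is an infinite-dimensional version of the problem of Neyman and Scott (1948).

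The closest earlier results suggest that little can be learned. If the same $r$ subjects always attend together, their ranks supply only finitely many permutation pattern probabilities (Grübel (2022)). In the related problem of binomial mixtures with a fixed number of trials, only finitely many moments are identified (Tian, Kong and Valiant (2017)). Bonhomme and Dano (2023) eliminate incidental parameters in sparse networks. Their outcome model is parametric, and their moment restrictions do not by themselves guarantee identification.

We show that the small overlaps are what make estimation possible. Subjects who meet once go on to meet different subjects, and these linked comparisons carry information of unbounded order. Our main result covers every rank process that is Hölder continuous in mean. Under random allocation with fixed $r\ge3$ and a sufficiently large Hölder constant, it determines the minimax rate as $1/\log K$, up to a factor $(\log\log K)^2$. We also show that, with measurement error, three is the smallest number of subjects that suffices for identification within the class of complete models satisfying a spanning condition.

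Several tools are borrowed. Polynomial approximation paired with moment matching goes back to Lepski, Nemirovski and Spokoiny (1999). The reduction to ranks uses Ramsey's theorem as in Moran, Snir and Manber (1985); see also Gravin, Sun and Tang (2023). Our contrast between two and three subjects parallels that between second- and third-order signatures of finite-dimensional paths (Pfeffer, Seigal and Sturmfels (2019)). The proof of Theorem 4 uses Livšic's argument for operators with a rank-one real part (Gohberg and Krein (1970)).

Section 2 describes the data. Section 3 gives the estimator and its risk bounds, and Section 4 treats measurement error. Section 5 discusses limitations. All proofs are in the Supplementary Material that follows it.

## 2. Data Structure and RTPs

### 2.1. Sparse observations at design time points

Let $\{Y(t):t\in[0,1]\}$ be the outcome process, and let $F_t$ be the distribution function of $Y(t)$. Each $F_t$ is continuous, but it may change arbitrarily with $t$ and with the sample size. The population rank $U(t)=F_t\{Y(t)\}$ is uniform on $[0,1]$.

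Each design time point $t_{(g)}=g/K$, for $g=1,\ldots,K$, has $r\ge2$ slots. Each of $n$ independent subjects makes $m\ge2$ visits, where $nm=rK$. Visits are matched to slots by a uniformly random bijection, independently of the outcomes. We observe this matching, and $Y_i(t_{(g)})$ whenever subject $i$ has a slot at $t_{(g)}$. A subject with two slots at one design time point gives the same value twice. Throughout, $r$ and $m$ are fixed and $K\to\infty$.

### 2.2. The RTPs

For time points $\mathbf s=(s_1,\ldots,s_q)$ with $2\le q\le m$, and levels $\boldsymbol\alpha\in[0,1)^q$, define

$$P_{\boldsymbol\alpha}(\mathbf s)=P\{U(s_1)>\alpha_1,\ldots,U(s_q)>\alpha_q\},\qquad RTP_{\boldsymbol\alpha}(\mathbf s)=\frac{P_{\boldsymbol\alpha}(\mathbf s)}{1-\alpha_1}.\tag{2.1}$$

For $q=2$, this is the quantile-based RTP of Wu and Tian (2013). Because the denominator is known, it suffices to estimate $P_{\boldsymbol\alpha}(\mathbf s)$.

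## 3. Comparison-based Estimation

### 3.1. Finding linked comparisons

A *template* is a finite bipartite tree whose nodes are subjects, of degree at most $m$, and design time points, of degree at most $r$. Its edges are visits. Each design time point in it is assigned a *window*, that is, an interval of length $h$ in $[0,1]$.

To find copies of a template in the design, we make $\lfloor K^{3/4}\rfloor$ attempts. An attempt starts from a subject not yet examined and follows the edges of the template outward. At each step it looks up the partner of one unexamined visit or slot. It is abandoned if it meets a node examined before, or a design time point outside the assigned window. The successful attempts give disjoint copies, chosen without looking at the outcomes.

**Lemma 1.** *Suppose the template has $v\ge1$ edges and $(h/2)^v\ge K^{-1/8}$. For $K\ge K_0(r,m)$, at least $K^{1/2}$ attempts succeed with probability at least $1-1/K$.*

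### 3.2. Polynomial scores

We next construct observable scores whose conditional means are close to polynomials in a subject's population rank. Suppose first that $r\ge3$.

A *tree of depth zero* is empty. A *tree of depth $D$* at a visit of subject $i$ to $t_{(g)}$ consists of two companions $i_1$ and $i_2$ seen at $t_{(g)}$. If $D\ge2$, each companion has a second visit, which carries a tree of depth $D-1$. All its design time points lie in one window.

Put $e=2^D-1$. We define a score $S_D(p)$, linear in $p$, for polynomials of degree at most $d=2e$. For constant $p$, set $S_0(p)=p$. For $\deg p\le e$ and $l=1,2$, set

$$R_l(p)=p(0)+1_{[Y_{i_l}(t_{(g)})<Y_i(t_{(g)})]}\,S^{(l)}_{D-1}(p'),\tag{3.1}$$

where $S_{D-1}^{(l)}$ is the score of the tree carried by $i_l$. Let $\tau_j$ be the Chebyshev polynomial of degree $j$, rescaled to $[0,1]$, and define

$$S_D(\tau_j)=\begin{cases}R_1(\tau_j),&0\le j\le e,\\ 2R_1(\tau_e)R_2(\tau_{j-e})-R_1(\tau_{2e-j}),&e<j\le2e.\end{cases}\tag{3.2}$$

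When $r=2$, we use a single companion at each level, and put $d=D$ and $S_D=R_1$.

**Remark 1.** If ranks were constant within the window, the comparison in (3.1) would integrate $p'$ from zero to the rank of subject $i$. The identity $\tau_j=2\tau_e\tau_{j-e}-\tau_{2e-j}$ would then make $S_D(p)$ conditionally unbiased for $p(U_i)$. The second companion doubles the degree at each level, so the error from nonconstant ranks is amplified over only about $\log_2 d$ levels.

### 3.3. The estimator

Write $u=(1+\cos\theta)/2$, and convolve $1_{[u>\alpha]}$, as a function of $\theta$, with a Jackson kernel of degree at most $d$. This kernel is nonnegative, has integral one, and has first absolute moment $O(1/d)$ (DeVore and Lorentz (1993, Chap. 7)). The result is a polynomial $p_\alpha$ of degree at most $d$ such that, uniformly in $\alpha$,

$$0\le p_\alpha\le1,\qquad\int_0^1|p_\alpha(u)-1_{[u>\alpha]}|\,du=O(1/d).\tag{3.3}$$

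Our template is a subject with $q$ visits. The $j$th visit lies in a window containing $s_j$ and carries a tree of depth $D$ in that window. If the search finds $N$ copies, the estimator is

$$\widehat P_{\boldsymbol\alpha}(\mathbf s)=\frac1N\sum_{b=1}^N\prod_{j=1}^qS_D^{b,j}(p_{\alpha_j}),\tag{3.4}$$

truncated to $[0,1]$, and set to zero if $N=0$. Here $S_D^{b,j}$ is the score at the $j$th visit in copy $b$.

### 3.4. Asymptotic properties

We need one assumption.

**C1.** For some $0<\gamma\le1$ and $L<\infty$, $E|U(s)-U(t)|\le L|s-t|^\gamma$ for all $s,t\in[0,1]$.

C1 allows jumps and rough paths, and it does not require the copulas to have densities. With $\gamma=1/2$, it holds for the continuous-time version of the $t$-copula process simulated by Zhang, Wu and Wu (2024).

Let $c_0=\gamma/(720q)$. For $r\ge3$, take the largest $D$ with $2^DD^2\le c_0\log K$, and $h=2^{-14D^2/\gamma}$. For $r=2$, take the largest $D$ with $D^2\log(2D)\le c_0\log K$, and $h=(2D)^{-5D/\gamma}$.

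**Theorem 1.** *There is a constant $c_1=c_1(q,\gamma,L)$ such that, for all large $K$, uniformly over $\mathbf s$, all rank processes satisfying* C1, *and all continuous margins,*

$$E\sup_{\boldsymbol\alpha}\big|\widehat P_{\boldsymbol\alpha}(\mathbf s)-P_{\boldsymbol\alpha}(\mathbf s)\big|\le\begin{cases}c_1(\log\log K)^2/\log K,&r\ge3,\\ c_1(\log\log K/\log K)^{1/2},&r=2.\end{cases}$$

The next bound applies to all estimators, including those that use more than the ranks.

**Theorem 2.** *Fix $s\ne t$, let $w=\min\{|s-t|/2,\ 1/(500m^2r^2)\}$, and suppose $L\ge1/w$. There is an absolute constant $c_2>0$ such that, for all large $K$,*

$$\inf_{\widehat{RTP}}\ \sup\ E\big|\widehat{RTP}-RTP_{1/2,1/2}(s,t)\big|\ge\frac{c_2}{r\log K},$$

*where the supremum is over rank processes satisfying* C1 *and all continuous margins.*

**Remark 2.** Setting the remaining levels to zero extends Theorem 2 to the loss in Theorem 1 for every $q$. Thus, for $r\ge3$, distinct time points and large $L$, the minimax risk is $(\log K)^{-1+o(1)}$. With known margins, local averaging attains a polynomial rate under C1. Unrestricted margins are therefore expensive, but they do not destroy uniform consistency.

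## 4. Outcomes Measured with Error

With measurement error, a subject's ranks at two nearby time points need not be close, so C1 fails. We now consider the RTPs at two time points $s\ne t$ in this case.

### 4.1. Patterns and assumptions

Let $\mathcal L$ consist of the pairs $(s,t)$ and $(t,s)$ and, optionally, $(s,s)$ and $(t,t)$.

**C2.** For each $(x,y)\in\mathcal L$, the distribution function of $(U(x'),U(y'))$ converges to a copula $C_{xy}$ as $(x',y')\to(x,y)$ with $x'\ne y'$.

A *model* is a collection $\mathbf C=(C_{xy})_{(x,y)\in\mathcal L}$ of copulas with $C_{xy}(u,v)=C_{yx}(v,u)$. The models form a compact set in the uniform norm. On $L^2=L^2[0,1]$, define

$$T_{xy}f(u)=E\{f(U_2)\mid U_1=u\}\ \text{ for }(U_1,U_2)\sim C_{xy},\qquad Vf(u)=\int_0^uf.$$

A model is *complete* if, for each $x\in\{s,t\}$, some $T_{yx}$ with $(y,x)\in\mathcal L$ is injective. Injectivity conditions of this type are standard for measurement error (Hu and Schennach (2008)).

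A *pattern* $\omega$ is a template with three further features. Its design time points are labeled $s$ or $t$. Each subject has either one visit, or two visits whose labels form a pair in $\mathcal L$. An ordering of the subjects is prescribed at each design time point. Let $\mu_\omega(\mathbf C)$ be the probability that all these orderings hold, when subjects are independent and have the corresponding copulas.

An *$x$-branch* $a$ is a pattern with a distinguished subject who has one additional visit, labeled $x$ and not yet attached to a design time point. That subject also has at most two visits in all, with labels as above. A lone subject counts as a branch. Let $f_a(u)$ be the probability that the orderings in $a$ hold, given rank $u$ at the unattached visit. For a lone subject, $f_a=1$. Put $B_a=Vf_a$, and let $\mathcal B_x$ be the linear span of $1$ and the $B_a$ over all $x$-branches.

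**C3.** The spaces $\mathcal B_s$ and $\mathcal B_t$ are dense in $L^2$.

### 4.2. Identification and consistency

List the patterns as $\omega_1,\omega_2,\ldots$. Search for each one as in Section 3.1, using windows of length $1/\log K$ that contain the labels. Let $\widehat\mu_j$ be the proportion of copies of $\omega_j$ in which the prescribed orderings hold, or zero if there is no copy. For a compact set $\mathcal M$ of models, define

$$\widehat{\mathbf C}\in\operatorname*{argmin}_{\mathbf C'\in\mathcal M}\sum_j2^{-j}\big|\widehat\mu_j-\mu_{\omega_j}(\mathbf C')\big|.\tag{4.1}$$

**Theorem 3.** *Suppose that* C2 *and* C3 *hold for the true model $\mathbf C$.*

*(a) If $r\ge4$, no other model has the same pattern probabilities. With $\mathcal M$ the set of all models, $\widehat{\mathbf C}\to\mathbf C$ in probability, uniformly in the margins.*

*(b) If $r=3$, no other complete model has the same pattern probabilities. The same convergence holds if $\mathcal M$ is a compact set of complete models containing $\mathbf C$.*

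Since $P_{\alpha_1,\alpha_2}(s,t)=1-\alpha_1-\alpha_2+C_{st}(\alpha_1,\alpha_2)$, this gives consistent estimators of the RTPs.

**Remark 3.** C3 cannot simply be dropped. Let $\ell_r$ be the Legendre polynomial of degree $r$ on $[0,1]$. The copula density $1+\ell_r(u)\ell_r(v)$ has the same pattern probabilities as independence. Indeed, by induction, every $f_a$ is the same constant under both, because $\ell_r$ is orthogonal to polynomials of degree less than $r$.

### 4.3. Verification of the spanning condition

Call a copula *totally positive* if, for every partition of $[0,1]$ into intervals, all minors of its matrix of cell probabilities are nonnegative.

**Theorem 4.** *Suppose that, for each $x\in\{s,t\}$, there is $(x,y)\in\mathcal L$ such that $C_{xy}$ is exchangeable and totally positive and $T_{xy}$ is injective. Then the model is complete and* C3 *holds, for every $r\ge2$. This covers the following cases.*

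*(a) $C_{st}$ is a Frank, Clayton, Gumbel or Gaussian copula with strictly positive dependence.*

*(b) $\mathcal L$ contains all four pairs, and $Y(x)=G_x\{X(x)+\sigma(x)\varepsilon(x)\}$. Here the $G_x$ are arbitrary strictly increasing maps, $\sigma$ is positive and continuous, and the $\varepsilon(x)$ are independent standard normal variables, independent of $X$. The process $X$ is continuous in probability, and the supports of $X(s)$ and $X(t)$ each have a finite accumulation point. In this case* C2 *also holds.*

Case (a) contains the candidate families of Zhang, Wu and Wu (2024), under positive dependence, and it needs no closely spaced visits. Case (b) imposes no form on $C_{st}$. The estimator (4.1) does not need to know which case applies.

Two subjects suffice under C1. They do not suffice with measurement error.

**Theorem 5.** *Let $r=2$ and $\alpha_1,\alpha_2\in(0,1)$. There are two rank processes with complete models, satisfying* C2 *and* C3, *whose values of $RTP_{\alpha_1,\alpha_2}(s,t)$ differ by some $\Delta>0$, and for which the following holds. For every $K$, every estimator of this RTP has maximal mean absolute error at least $\Delta/4$ over the two processes and all continuous margins.*

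## 5. Discussion

Under random allocation and the conditions above, tracking can be estimated even though no marginal distribution can. Neither a copula family nor a growing overlap is needed. The rates are logarithmic, so these results describe what the data can support. We do not propose (3.4) for routine use with small samples.

Several questions remain. Theorems 1 and 2 differ by a factor $(\log\log K)^2$ for $r\ge3$, and by more for $r=2$. The lower bound is proved at the median and for large $L$. Theorem 3 gives no rate, and we do not know whether the completeness restriction in part (b) can be removed. Finally, all our results assume that allocation is independent of the outcomes.

## Supplementary Material

### S1. Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* The hypothesis gives $v\le\log_2K$ and $h\ge2K^{-1/8}$. Hence the whole search examines $O(K^{3/4}\log K)=o(hK)$ nodes.

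Given what has been examined, the remaining visits and slots are uniformly matched. For large $K$, a visit is therefore matched to a new design time point in a given window with probability at least $h/2$. A slot is matched to a new subject with probability at least $1/2$. Each attempt thus succeeds with conditional probability at least $K^{-1/8}$. The number of successes dominates a binomial variable with mean of order $K^{5/8}$, and Chernoff's inequality completes the proof. ∎

*Proof of Theorem 1.* Let $r\ge3$. The template has at most $3qd$ edges, and the choice of $c_0$ gives $(h/2)^{3qd}\ge K^{-1/8}$. By Lemma 1, at a cost of $1/K$, we may condition on a design with $N\ge K^{1/2}$.

Let $\|\cdot\|$ be the supremum norm on $[0,1]$, and put $\eta=Lh^\gamma$. Markov's inequality for polynomials gives $\|p'\|\le2(\deg p)^2\|p\|$. The Chebyshev coefficients of $p$ are at most $2\|p\|$ in absolute value, so their absolute sum is at most $6e\|p\|$ when $\deg p\le2e$.

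Almost surely, comparisons of outcomes equal comparisons of ranks. So $S_D(p)$ depends on subject $i$ only through $U_i(t_{(g)})$. Write $\bar S_D(p;u)$ for its mean given $U_i(t_{(g)})=u$. Let $M_D$ and $\epsilon_D$ be the suprema of $|S_D(p)|$ and $\|\bar S_D(p;\cdot)-p\|$, taken over all trees of depth $D$ in one window and all admissible $p$ with $\|p\|\le1$. Then $M_0=1$ and $\epsilon_0=0$.

*Size of the scores.* For $j\le e$, we have $|R_l(\tau_j)|\le3e^2M_{D-1}$. Hence $M_D\le162e^5M_{D-1}^2$. Taking logarithms, dividing by $2^D$ and summing gives

$$\log M_D=O(2^D)=o(\log K).\tag{S.1}$$

*Bias of the scores.* Let $t'$ be the time of a companion's second visit. The subjects in the companion's tree are independent of the companion, so

$$E\{R_l(\tau_j)\mid U_i(t_{(g)})=u\}=\tau_j(0)+E\big[1_{[U(t_{(g)})<u]}\,\bar S_{D-1}\{\tau_j';U(t')\}\big].$$

When $D=1$, the last factor is the constant $\tau_j'$. Replacing that factor by $\tau_j'\{U(t_{(g)})\}$ makes the right side exactly $\tau_j(u)$. Since $\|\tau_j'\|\le2e^2$ and $\|\tau_j''\|\le4e^4$, the replacement costs at most

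$$\delta=2e^2\epsilon_{D-1}+4e^4\eta.$$

The variables $R_1$ and $R_2$ are independent given $U_i(t_{(g)})$. If $\delta\le1$, the bias in (3.2) is therefore at most $7\delta$. This gives $\epsilon_D\le42e\delta$, and hence

$$\epsilon_D+\eta\le2^{8+5D}(\epsilon_{D-1}+\eta).$$

For large $K$, we have $2^{13D^2}\eta=L2^{-D^2}\le1$. Induction over the levels shows that $\delta\le1$ throughout and that

$$\epsilon_D\le2^{13D^2}\eta=O(1/d).\tag{S.2}$$

*Risk.* Given the trajectory of the root subject, the $q$ trees in a copy are independent. The mean of a summand in (3.4) thus differs from $P_{\boldsymbol\alpha}(\mathbf s)$ by at most

$$\{(1+\epsilon_D)^q-1\}+2qd^2\eta+\sum_{j=1}^q\int_0^1|p_{\alpha_j}-1_{[u>\alpha_j]}|\,du=O(1/d).$$

The second term comes from moving the root's visits to $\mathbf s$. The third uses only the uniformity of each $U(s_j)$.

The summands are independent. Expanding each $p_{\alpha_j}$ in Chebyshev polynomials bounds the expected supremum over $\boldsymbol\alpha$ of the centered average by

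$$\{2(d+1)M_D\}^qN^{-1/2}=K^{-1/4+o(1)}.$$

Since $d\asymp\log K/(\log\log K)^2$, the first bound follows.

For $r=2$, the same calculation applied to (3.1) gives $M_D\le1+2D^2M_{D-1}$ and $\epsilon_D\le2D^2\epsilon_{D-1}+4D^4\eta$. Hence $M_D\le(2D)^{4D}=K^{o(1)}$ and $\epsilon_D\le(2D)^{4D}\eta=O(1/D)$. Lemma 1 again applies, and the risk is $O(1/D)$ with $D\asymp(\log K/\log\log K)^{1/2}$. ∎

### S2. Proof of Theorem 2

We first show that arbitrary margins can hide everything except the orderings within design time points.

**Lemma 2.** *For every $K$ and $\epsilon>0$, there are random strictly increasing maps $G_1,\ldots,G_K$, independent of the design and the ranks, with the following property. For any two rank processes, the total variation distance between the laws of the data $Y_i(t_{(g)})=G_g\{U_i(t_{(g)})\}$ exceeds that between the laws of the design and orderings by at most $\epsilon$.*

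*Proof.* Fix an integer $J$ and $0<\epsilon'<1/2$. Consider pairs $I,I'\subset\{1,\ldots,J\}$ of equal size at most $r$. To each pair, assign a $[0,1]$-valued function $\phi_{I,I'}$ on the subsets of $\{1,\ldots,M\}$.

Round the values of these functions and apply Ramsey's theorem. If $M$ is large enough, then for every assignment there are integers $z_1<\cdots<z_J\le M$ with

$$\sum_{I,I'}\{\phi_{I,I'}(z_I)-\phi_{I,I'}(z_{I'})\}\le\epsilon',$$

where $z_I=\{z_j:j\in I\}$. The left side is affine in $\phi$. By the minimax theorem, there is a random sequence $z$ for which its expectation is at most $\epsilon'$ for every $\phi$. Thus subsequences of equal length at most $r$ have laws within $\epsilon'$ in total variation.

For $u$ in the $j$th of $J$ equal cells, put $G(u)=z_j+\zeta_j+\epsilon'u$, with independent $\zeta_j$ uniform on $[0,1/2]$. This map is strictly increasing. If $u_1<\cdots<u_l$, with $l\le r$, lie in distinct cells, then the law of $(G(u_1),\ldots,G(u_l))$ is within $(2r+1)\epsilon'$ of a law that depends only on $l$.

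Use independent copies of $G$ at the design time points. The probability that two subjects at some design time point share a cell is at most $Kr^2/J$. So the law of the data is within $K(2r+1)\epsilon'+Kr^2/J$ of a fixed randomization of the design and orderings. Taking $J$ large and $\epsilon'$ small proves the lemma. ∎

*Step 1: two copulas.* Put $\ell=\lceil\log K\rceil$ and $k=r\ell$. Let $\Lambda(\theta)=\sum_{|j|\le k}b_j\cos j\theta\ge0$ be the Fejér kernel, where $b_j=1-|j|/(k+1)$. Then

$$\cos(3k\theta)\Lambda(\theta)=\sum_{|j|\le k}b_j\cos\{(3k+j)\theta\}.$$

It follows that $\pi^{-1}(1\pm\cos3k\theta)\Lambda(\theta)$ are probability densities on $[0,\pi]$, and that they give the same mean to each cosine polynomial of degree at most $k$. Because $\Lambda(0)=k+1$ and $0\le\Lambda(\pi)\le1$, the $b_j$ with $j$ of either parity sum to at least $k/2$. Hence

$$|E_+\theta-E_-\theta|=\frac4\pi\sum_{3k+j\text{ odd}}\frac{b_j}{(3k+j)^2}\ge\frac1{8\pi k}.$$

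Draw a uniform point on the unit sphere in $\mathbb R^3$, and move it through the angle $\theta$ in a uniformly random direction. Rescale the heights of the two points to $[0,1]$. They are uniform and exchangeable, and so define a copula $C_\pm$ with operator $T_\pm$.

By the mean value property of spherical harmonics, the rescaled Legendre polynomial of degree $j$ is an eigenfunction of $T_\pm$. Its eigenvalue is the mean of the Legendre polynomial evaluated at $\cos\theta$. Thus $T_+$ and $T_-$ do not increase degrees, and they agree on polynomials of degree at most $k$.

Given $\theta$, both points lie in the upper hemisphere with probability $(\pi-\theta)/(2\pi)$. The two median RTPs therefore differ by at least $1/(8\pi^2k)$.

*Step 2: two processes.* For each subject, cut the time axis into blocks of length $w$, with a uniformly random offset. Let $U$ be constant on each block. The block values are independent and uniform, except that the blocks containing $s$ and $t$ have joint law $C_\pm$. Then

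$$E|U(x)-U(y)|\le\min(1,|x-y|/w)\le|x-y|^\gamma/w,$$

so C1 holds.

Given the design and the offsets, split each subject's visits into *units* according to their blocks, merging the two special blocks. Distinct units have independent ranks. Let $H$ be the simple bipartite graph that joins each unit to the design time points it visits.

*Step 3: the graph is a forest with probability at least $3/4$.* Two design time points can share a unit only if they are within $w$ of each other, or both are within $w$ of $\{s,t\}$. For large $K$, each has at most $7wK$ possible partners.

Consider $l\le\ell$ specified pairs of slots, listed so that the second slot of each pair has not appeared before. Revealing the slots in order shows that each pair belongs to a single subject, simultaneously for all pairs, with probability at most $\{2m/(rK)\}^l$.

A component with more than $\ell$ design time points contains a rooted tree of $\ell$ such pairs. There are at most $4^\ell$ rooted plane trees with $\ell$ edges, so the probability of such a component is at most

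$$K\,4^\ell(7wKr^2)^\ell\{2m/(rK)\}^\ell=K(56mrw)^\ell\to0.$$

A cycle through $l\ge2$ design time points uses $2l$ distinct slots. The expected number of cycles with $l\le\ell$ is at most

$$\sum_{l\ge2}K(7wK)^{l-1}r^{2l}\{2m/(rK)\}^l\le56m^2r^2w<1/8.$$

So, for large $K$, with probability at least $3/4$ every component of $H$ is a tree with at most $k$ units.

*Step 4: the orderings have the same law on this event.* Root a component at a design time point, and prescribe all its orderings. For a unit, let $f(u)$ be the probability that the orderings below it hold, given its rank $u$ at its parent. We claim that $f$ is the same polynomial under both signs, with degree at most the number of units below it.

Argue by induction from the leaves. Suppose that a child design time point has further units with polynomials $f_1,\ldots,f_j$. Its contribution is the integral of $\prod_lf_l(u_l)$ over the prescribed ordering of $u,u_1,\ldots,u_j$. This is a polynomial in $u$ of degree at most $\sum_l(\deg f_l+1)$.

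The function $f$ is the product of these contributions, except that those from the other special block, if any, are first multiplied together and mapped by $T_\pm$. All degrees are at most $k$, so Step 1 proves the claim. Integrating at the root gives equal probabilities, and distinct components are independent.

The laws of the design and orderings are thus within $1/4$ in total variation. By Lemma 2, there is a prior on the margins under which the laws of the data are within $1/2$. Le Cam's two-point inequality bounds the minimax risk below by one quarter of the difference in RTPs, which is at least $1/(32\pi^2k)$. ∎

### S3. Proof of Theorem 3

Attach $x$-branches $a_1,\ldots,a_j$, with $j\le r-1$, to a new design time point. Add one more subject, required to exceed the others, and sum over the orderings of the others. Given that the new subject has rank $u$, the resulting probability is $B_{a_1}(u)\cdots B_{a_j}(u)$. This has two consequences.

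(i) The integral $\int B_{a_1}\cdots B_{a_j}$ is a sum of pattern probabilities.

(ii) For $(y,x)\in\mathcal L$, the function $T_{yx}(B_{a_1}\cdots B_{a_j})$ is a sum of functions $f_a$ over $y$-branches.

The index sets of these sums do not depend on the model.

Suppose that $\mathbf C'$ has the same pattern probabilities as $\mathbf C$, and mark its quantities with a prime. By (i) with $j\le2$, the families $\{1,B_a\}$ and $\{1,B_a'\}$ have the same Gram matrix. By C3, the assignment $1\mapsto1$, $B_a\mapsto B_a'$ extends to a linear isometry $\Phi=\Phi_x$ from $L^2$ into $L^2$. The lone subject gives $\Phi u=u$. We show that $\Phi$ is the identity.

*The case $r\ge4$.* Apply (i) with $j\le3$, one branch being a lone subject. By continuity,

$$\langle\Phi A,u\Phi B\rangle=\langle A,uB\rangle\qquad\text{for all }A,B\in L^2.$$

If $\Phi u^k=u^k$, this gives $\langle\Phi u^{k+1},u^{k+1}\rangle=\|u^{k+1}\|_2^2$. Also $\|\Phi u^{k+1}\|_2=\|u^{k+1}\|_2$. Equality in the Cauchy–Schwarz inequality yields $\Phi u^{k+1}=u^{k+1}$. Thus $\Phi$ fixes all polynomials and is the identity.

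*The case $r=3$.* Choose $y$ such that $T'_{yx}$ is injective. For $A,B,H\in\mathcal B_x$, (ii) gives

$$\Phi_yVT_{yx}(AB-H)=VT'_{yx}(\Phi A\cdot\Phi B-\Phi H).$$

The left side has norm at most $\|AB-H\|_2$. Let $H\to AB$ in $L^2$. Since $VT'_{yx}$ is injective, $\Phi A\cdot\Phi B=\Phi(AB)$. Taking $B=u$ shows that $\Phi$ commutes with multiplication by $u$ on $\mathcal B_x$, and hence on $L^2$. Again $\Phi$ fixes all polynomials.

In both cases, $B_a'=B_a$ for every branch. Now let $a$ be an $x$-branch and $b$ a $y$-branch. The number $\langle B_a,T_{xy}B_b\rangle$ is a pattern probability: one subject exceeds the distinguished subject of $a$ at one visit, and that of $b$ at the other. The same holds with either function replaced by $1$. By C3, $T'_{xy}=T_{xy}$, so $\mathbf C'=\mathbf C$.

*Consistency.* Given the ranks of all other subjects, the orderings in a pattern restrict a subject's two ranks to a rectangle. Changing that subject's copula by $\delta$ in uniform norm therefore changes the pattern probability by at most $4\delta$. Hence each $\mu_\omega$ is continuous. By C2 and Lemma 1, it also follows that $\widehat\mu_j\to\mu_{\omega_j}(\mathbf C)$ in probability for each $j$. Consequently,

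$$\sum_j2^{-j}|\mu_{\omega_j}(\widehat{\mathbf C})-\mu_{\omega_j}(\mathbf C)|\le2\sum_j2^{-j}|\widehat\mu_j-\mu_{\omega_j}(\mathbf C)|\to0$$

in probability. The left side is a continuous function of $\widehat{\mathbf C}$ on the compact set $\mathcal M$, and it vanishes only at $\mathbf C$. This proves convergence. The law of the estimator does not depend on the margins. ∎

### S4. Proof of Theorem 4

Write $T=T_{xy}=T_{yx}$. By (ii) with $j=1$, each $(TV)^k1$ is of the form $f_a$ for an $x$-branch. Since $V$ has dense range, it suffices to show that these functions span a dense subspace.

*Spectrum of $TV$.* Let $E_J$ average over $J$ equal cells. The matrix of $E_JTE_J$ is symmetric with nonnegative minors, so it is positive semidefinite. Letting $J\to\infty$ shows that $T$ is positive semidefinite.

Let $V_J$ have kernel equal to one when the cell of the second argument is not above that of the first, and zero otherwise. Its matrix is a multiple of the lower triangular matrix of ones, which has nonnegative minors. By the Cauchy–Binet formula, so does the matrix of $E_JTE_JV_J$. A matrix with nonnegative minors has only real, nonnegative eigenvalues (Ando (1987)).

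Now $V_J\to V$ in norm, $V$ is compact, and $E_JTE_J\to T$ strongly. Hence $E_JTE_JV_J\to TV$ in norm. A nonzero eigenvalue of a compact operator is a limit of eigenvalues of any norm approximants (Kato (1976, Chap. IV)). So all eigenvalues of $TV$ are real.

*Density.* Put $Q=T^{1/2}VT^{1/2}$, which is compact and injective. Since $(V+V^*)f=\langle f,1\rangle1$ and $T^{1/2}1=1$, we have

$$(Q+Q^*)f=\langle f,1\rangle1.$$

The closed span $\mathcal H$ of the functions $Q^k1$, for $k\ge0$, is therefore invariant under both $Q$ and $Q^*$. So is $\mathcal H^\perp$, and $Q$ is skew-adjoint on $\mathcal H^\perp$.

If $\mathcal H^\perp\ne\{0\}$, then $Q$ has a nonzero, purely imaginary eigenvalue. Applying $T^{1/2}$ to the eigenvector shows that $TV$ has the same eigenvalue, a contradiction. Thus $\mathcal H=L^2$. Finally, $(TV)^k1=T^{1/2}Q^k1$, and $T^{1/2}$ has dense range. This proves C3, and completeness is immediate.

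*The examples.* In case (b), C2 follows from weak convergence of the bivariate laws, whose limits have continuous margins. The limit $C_{ss}$ is the copula of two independent noisy measurements of $X(s)$, and likewise for $C_{tt}$. A Gaussian copula with correlation in $(0,1)$ has the same form.

In every example, the two ranks are conditionally independent and identically distributed given a real variable $Z$. Their conditional density has the form $b(z)\rho(u)\exp\{z\psi(u)\}$, with $\psi$ strictly increasing. For Gaussian errors, $Z$ is the latent value. For the Clayton, Gumbel and Frank copulas, $Z$ is a gamma, positive stable or logarithmic frailty, respectively (Marshall and Olkin (1988)). The kernel $\exp\{z\psi(u)\}$ is totally positive, and the basic composition formula (Karlin (1968)) transfers this property to the cell probabilities.

If $Tf=0$, then $0=\langle f,Tf\rangle=E[E\{f(U)\mid Z\}^2]$. So the Laplace transform $\int f(u)\rho(u)e^{z\psi(u)}du$ vanishes for almost every value of $Z$. There are three cases.

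- For gamma and stable frailties, the transform vanishes on $(0,\infty)$, so $f=0$.
- For the logarithmic frailty, it vanishes at all positive integers. Then $f=0$ by uniqueness in the Hausdorff moment problem for $e^{\psi}\in(0,1)$.
- For Gaussian errors, the density of $Z+\sigma\varepsilon$ is at least $c\exp\{-(|y|+c')^2/(2\sigma^2)\}$. The Cauchy–Schwarz inequality then shows that the transform converges absolutely for all $z$, so it is entire. Its zeros have a finite accumulation point, so $f=0$. ∎

### S5. Proof of Theorem 5

For the first process, use Theorem 4(b) with $\sigma=1$ and $X(x)\equiv Z$, where $Z$ is uniform on $[0,1]$. Given $Z=z$, the ranks at distinct times are independent with a density $a_z(u)$ that is continuous and positive on $(0,1)\times[0,1]$. All pairs have the same operator $T$. By Section S4, $T$ is positive semidefinite and injective, and the functions $(TV)^k1$ span a dense subspace.

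Choose a smooth function $W$ with compact support in $(0,1)$, such that $\int W=0$ and $W(\alpha_1)W(\alpha_2)\ne0$. Define

$$\Psi f=f+\lambda\langle W,f\rangle W'.$$

Then $\Psi1=1$ and $\int\Psi f=\int f$. Because $\langle W,W'\rangle=0$, the map $\Psi$ is invertible. Using also $VW'=W$ and $\langle W',Vg\rangle=-\langle W,g\rangle$, we obtain

$$\langle\Psi f,V\Psi g\rangle=\langle f,Vg\rangle\qquad\text{for all integrable }f,g.\tag{S.3}$$

For small $|\lambda|$, every $\Psi a_z$ is a probability density, because $a_z$ is bounded away from zero on the support of $W$, uniformly in $z$. Let the second process have conditionally independent ranks with density $\Psi a_Z$. Its margins are uniform, since $E\Psi a_Z=\Psi1=1$.

The operator of the second process is $\widetilde T=\Psi T\Psi^*$, which is injective. By (S.3), $(\widetilde TV)^k1=\Psi(TV)^k1$, and these functions span a dense subspace. Both processes therefore have complete models and satisfy C2 and C3.

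Given the design and all latent variables, the comparisons at different design time points are independent. Each has probability $\langle a_z,Va_{z'}\rangle$ under the first process and, by (S.3), the same probability under the second. The design and orderings thus have identical laws.

Under the second process, $P_{\alpha_1,\alpha_2}(s,t)$ is a quadratic polynomial in $\lambda$ with leading coefficient

$$W(\alpha_1)W(\alpha_2)\langle W,TW\rangle\ne0.$$

So some small $\lambda$ gives an RTP that differs from the first by $\Delta>0$. Lemma 2 with $\epsilon=1/2$ and Le Cam's inequality give the lower bound $\Delta/4$. ∎
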